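# Worst-Case Optimality and Suboptimality of Affine Coding in Threshold-Scheduled Remote Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of an i.i.d. Laplace source under symmetric threshold scheduling. The sign of a transmitted sample travels over a noise-free side channel, and its magnitude is encoded for an additive noise channel with signal-to-noise ratio $1/k$. Gao, Akyol and Başar proposed a piecewise affine code for gamma noise of shape $k$, and motivated it by worst-case optimality. We ask whether this code is minimax among all codes without shared randomness. The noise is chosen by a power-limited adversary who knows the code and hears the side channel and the past channel outputs. We prove that the code is minimax for every positive integer $k$, is not minimax for any $k<1$, and is minimax for every real $k$ above an absolute constant $k_0$, which we do not compute. The positive results hold although no noise distribution forms a saddle point with the code. Non-integer $k\in(1,k_0)$ remain open; there, no code lowers the worst-case distortion of a transmission by more than 2.9%.

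## I. Introduction

A wireless sensor with a limited energy supply reports only its most informative measurements. These reports cross a channel whose noise power may be known while its distribution is not. Affine codes are attractive in this situation, because their error depends only on second moments. One would like to know whether a nonlinear code can give a better guarantee.

Imer and Başar [2] and Lipsa and Martins [3] studied scheduling over noiseless channels. Gao, Akyol and Başar [1] added channel noise, and proposed a threshold scheduler with a piecewise affine code for a Laplace source and gamma noise. Their Remark 2 motivates these distributions by the worst-case optimality of affine codes. The same reason is given in [4] for restricting attention to such codes, and [5] obtains them, under technical assumptions, in a Stackelberg game with priced powers. For Gaussian sources, worst-case optimality is classical [6]. For other sources, the saddle-point argument of [7] rests on a matching theorem of [8], which fails for the distributions of [1] (Lemma 1 below). Least favorable noise for an uncoded source is studied in [10], and minimax source-channel coding at large block lengths in [11].

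This paper asks for which shape parameters $k$ the code of [1] really is worst-case optimal. No single noise distribution can certify it, so the adversary must be adapted to each competing code. We obtain three results.

1. For integer $k$, the affine code is minimax. In the one-stage coding problem this holds for every source of finite variance, and no other $k$ has that property (Theorem 3).
2. For the source of [1] and every $k<1$, one nonlinear code has a strictly smaller worst-case distortion (Theorem 4). Thus 0 dB is exactly the largest signal-to-noise ratio at which the code of [1] is minimax.
3. For the same source, the affine code is exactly minimax for all sufficiently large real $k$ (Theorem 5).

In the first result the adversary imitates the encoder, an idea taken from arbitrarily varying channels [12], [13]. Most of the work lies in the other two, where it cannot add a whole number of imitations.

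## II. Problem Formulation

### A. System Model

Let $X_1,\dots,X_T$ be i.i.d. with density $\frac\lambda2e^{-\lambda|x|}$. As in Theorems 3 and 4 of [1], the sensor uses a symmetric threshold $\beta>0$, so its decision is $U_t=\mathbf 1\{|X_t|>\beta\}$. The side channel carries $S_t=U_t\operatorname{sgn}(X_t)$. If $U_t=1$, the encoder sends $Y_t$ and the decoder receives $\tilde Y_t=Y_t+V_t$. Otherwise $\tilde Y_t$ is a blank symbol. The cost at time $t$ is $cU_t+(X_t-\hat X_t)^2$, where $c>0$.

### B. Decision Strategies

All policies are Borel. Under the encoding strategy $\mathbf g$, $Y_t$ depends on the samples received so far and on private randomness. Under the decoding strategy $\mathbf h$, $\hat X_t=h_t(\tilde Y_{1:t},S_{1:t})$. There is no feedback and no shared randomness.

The adversary knows $(\beta,\mathbf g,\mathbf h)$. Using fresh randomness, it draws $V_t$ from a distribution that may depend on
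$$I_t=(\tilde Y_{1:t-1},S_{1:t}).$$
It does not observe $X_t$ or $Y_t$.

### C. Assumptions on the Parameters

For given $P_T>0$ and $k>0$, we require
$$\mathbb E[Y_t^2\mid U_t=1]\le P_T,\qquad \mathbb E[V_t^2\mid U_t=1]\le kP_T .$$
The noise $\Gamma(k,\sqrt{P_T})$ of [1] is admissible once its known mean is subtracted. Put $\alpha=\lambda\sqrt{P_T}$ and $m=\frac{k}{k+1}\lambda^{-2}$. The policy of [1] has $\beta=\sqrt{c+m}$, estimates $0$ when $U_t=0$, and otherwise uses
$$Y_t=\alpha\big(|X_t|-\beta-\lambda^{-1}\big),\qquad \hat X_t=S_t\Big(\beta+\lambda^{-1}+\frac{\tilde Y_t}{(k+1)\alpha}\Big).\tag{1}$$

### D. Optimization Problem

Define
$$J^*(\beta)=\inf_{\mathbf g,\mathbf h}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^T cU_t+(X_t-\hat X_t)^2\Big].$$
A policy is *minimax* if its worst-case cost equals $\inf_\beta J^*(\beta)$. We ask for which $k$ the policy (1) is minimax.

## III. Prior Work

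We recall what is known about the one-stage problem and collect some tools. A *code* for a source $X$ is a pair $(Z,h)$, where the channel input $Z$ is jointly distributed with $X$ and $h$ is Borel. Its distortion at the noise value $v$ is
$$\phi(v)=\mathbb E\big(X-h(Z+v)\big)^2 .$$
Noise variables are always independent of $(X,Z)$.

*Problem 1:* Determine
$$D_X(k)=\inf_{(Z,h):\ \mathbb EZ^2\le P}\ \ \sup_{V:\ \mathbb EV^2\le kP}\mathbb E\phi(V).$$

By scaling, the value does not depend on $P>0$. The decoder can absorb constants, so the two constraints may be centered at any fixed points. The best affine code has worst-case distortion $\frac k{k+1}\operatorname{Var}X$.

Throughout, $a=1/(k+1)$, and $G=G_k$ is a $\Gamma(k,1)$ variable with density $f_k$. For $X\sim\mathrm{Exp}(1)$ we write $D(k)$ for $D_X(k)$, and normally use the constraints $\mathbb E(Z-1)^2\le P$ and $\mathbb E(V-k)^2\le kP$. With $P=1$, the affine code is $Z=X$, $h(y)=ay$, and its distortion is
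$$\phi_0(v)=(1-a)^2+a^2(v-k)^2 .$$

Call $V$ *matched* to $X$ if $\mathbb E[X\mid X+V]=a(X+V)$.

**Theorem 1** ([9]). *Let $X$ and $V$ have finite variances. If $V$ is matched to $X$, their characteristic functions satisfy $F_V=F_X^k$ on every interval around $0$ on which $F_X\ne0$.*

Indeed, $\mathbb E[(kX-V)e^{i\omega(X+V)}]=0$ gives $kF_X'F_V=F_XF_V'$. For $X\sim\mathrm{Exp}(1)$, the noise $G$ is matched, so it is the only matched noise.

Theorem 5 of the arXiv version of [8], and through it Lemma 3 of [1], assert that matching also makes the affine *encoder* optimal. We cannot use this assertion.

**Lemma 1.** *For $X\sim\mathrm{Exp}(1)$ and every $k>0$, the affine code is not a best response to any admissible noise.*

*Proof.* By Theorem 1, only the noise $G$ needs to be considered. Choose $L$ with $\mathbb P(G\ge L)<(1-a)^2$. Modify the affine code by sending $Z=-L$ when $X>M$ and decoding negative outputs as $M$. Nothing changes on $\{X\le M\}$, and the power decreases if $M>L+2$. As $M\to\infty$, the distortion given $X>M$ changes from $((1-a)^2+o(1))M^2$ to $(\mathbb P(G\ge L)+o(1))M^2$. ∎

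The next two lemmas are standard convexity arguments.

**Lemma 2.** *Let $\phi:\mathbb R\to[0,\infty]$ be Borel, and let $d=\sup\{\mathbb E\phi(V):\mathbb EV^2\le k\}$. Finitely supported $V$ give the same supremum. If $d<\infty$, there are $A,B\ge0$ with $A+Bk=d$ and $\phi(v)\le A+Bv^2$ for all $v$.*

*Proof.* Let $d(t)$ be the supremum over finitely supported $V$ with $\mathbb EV^2\le t$. It is nonnegative, nondecreasing and, by mixing, concave. If $d(k)<\infty$, it is finite everywhere and has a supporting line $A+Bt$ at $k$. Then $\phi(v)\le d(v^2)\le A+Bv^2$, which also gives $d=d(k)$. ∎

For continuous, compactly supported $\psi$, define the bounded continuous function
$$\mathcal T\psi(v)=\mathbb E\big[(X-a(X+v))\,\psi(X+v)\big].$$

**Lemma 3.** *Let $\mathcal V$ be the set of laws with $\mathbb E(V-v_0)^2\le L$, and let $q$ be continuous with at most linear growth. Suppose $\mathbb Eq(V)<0$ for every matched law in $\mathcal V$. Then some continuous, compactly supported $\psi$ satisfies*
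$$\sup_{\mathcal V}\mathbb E[q(V)-2\mathcal T\psi(V)]<0.$$

*Proof.* The set $\mathcal V$ is convex and weakly compact. The expectation is affine in $\psi$, and affine and continuous on $\mathcal V$. By Fan's minimax theorem [14], $\inf_\psi$ and $\max_{\mathcal V}$ may be exchanged. The infimum over $\psi$ is $-\infty$ at an unmatched law, and is $\mathbb Eq(V)<0$ on the compact set of matched laws. ∎

## IV. Main Results

We first reduce the problem of Section II-D to Problem 1.

**Theorem 2.** *For every $\beta>0$ and $k>0$,*
$$J^*(\beta)=T\Big(\mathbb E[X_1^2;|X_1|\le\beta]+\big(c+\lambda^{-2}D(k)\big)\,\mathbb P(|X_1|>\beta)\Big).$$

*Proof.* If $U_t=0$, the best estimate is $0$. Given $U_t=1$, the variable $\lambda(|X_t|-\beta)$ is $\mathrm{Exp}(1)$ and independent of $(I_t,V_t)$. Applying a nearly optimal code for Problem 1 to it at each time proves the upper bound.

Conversely, fix $(\mathbf g,\mathbf h)$ and $\varepsilon>0$, and construct the adversary recursively in $t$. Given $I_t=i$ with $U_t=1$, the strategies define a code for Problem 1 with power $P(i)=\mathbb E[Y_t^2\mid I_t=i]$. By Lemma 2, some finitely supported noise of power at most $kP(i)$ causes distortion at least $\lambda^{-2}D(k)-\varepsilon$. If $P(i)=0$, zero noise does so.

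These conditions are Borel in $i$ and in the atoms and weights of the noise. The Jankov–von Neumann selection theorem [15, Prop. 7.49] therefore gives a choice that is Borel outside a null set. Averaging over $i$ gives $\mathbb E[V_t^2\mid U_t=1]\le kP_T$. ∎

**Theorem 3.** *Let $X$ have variance $\sigma^2\in(0,\infty)$, and let $n=\lfloor k\rfloor$. Then*
$$0\le\frac k{k+1}-\frac{D_X(k)}{\sigma^2}\le\frac{(k-n)(n+1-k)}{(n+1)(n+2)(k+1)} .\tag{2}$$
*The affine code solves Problem 1 for every such source if and only if $k$ is an integer.*

*Proof.* Given a code, let $(X^{(i)},Z^{(i)})$, $0\le i\le n$, be independent copies of $(X,Z)$, with index $0$ denoting the true pair. The noise $V=\sum_{i=1}^n(Z^{(i)}-\mathbb EZ)$ has power at most $nP$. The channel output is symmetric in the $n+1$ pairs, so
$$\mathbb E[X\mid Z+V]=\mathbb E\Big[\frac1{n+1}\sum_{i=0}^nX^{(i)}\ \Big|\ Z+V\Big].$$
This estimate has variance at most $\sigma^2/(n+1)$. Hence every decoder has distortion at least $\sigma^2n/(n+1)$. Mixing the noises for $n$ and $n+1$, with weights $n+1-k$ and $k-n$, gives (2).

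Now let $k$ be a non-integer and let $X$ be uniform on $[-1,1]$. A matched noise would have $F_V(\omega)=(\sin\omega/\omega)^k$ on $(-\pi,\pi)$. Smoothness at $0$ gives moments of all orders, so $F_V$ would be smooth on $\mathbb R$, which is impossible at $\pi$.

Lemma 3 with $q=0$ thus gives $\psi$ and $\delta>0$ such that $\mathbb E\mathcal T\psi(V)\ge\delta$ for all admissible $V$. The code $Z=X$, $h(y)=ay+\varepsilon\psi(y)$ gains at least $2\varepsilon\delta-\varepsilon^2\|\psi\|_\infty^2$ over the affine code, and this is positive for small $\varepsilon$. ∎

The last argument does not apply to the exponential source, which has a matched noise for every $k$. There the encoder must be changed as well.

**Theorem 4.** *If $0<k<1$, then $D(k)<k/(k+1)$.*

*Proof.* Take a nonzero smooth $\Phi\ge0$ with compact support in $(0,\infty)$, and set $w=\Phi-\Phi'$. Integration by parts gives
$$\mathbb Ew(X+t)=\Phi(t)\ge0\quad(t\in\mathbb R),\qquad \mathbb Ew(G)=(k-1)\,\mathbb E\frac{\Phi(G)}{G}<0 .$$
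After multiplying $\Phi$ by a small positive constant, we therefore have $|w|\le\frac12$ and
$$\mathbb E\big(1-a\sqrt{1-w(G)}\big)^2<(1-a)^2 .\tag{3}$$
For large $M$, define
$$h_0(y)=a\sqrt{y^2-M^2w(y+M)},\qquad \psi_0(y)=h_0(y)-ay .$$
The function $h_0$ is Lipschitz and equals $a|y|$ outside a compact subset of $(-\infty,0)$. In particular $\psi_0\ge0$. Expanding the square and using $\mathbb Ew(X+v+M)\ge0$, we get
$$\mathbb E\big(X-h_0(X+v)\big)^2\le\phi_0(v)-2\mathbb E[X\psi_0(X+v)]\qquad\text{for all }v.\tag{4}$$

Let
$$q(v)=\big(M-h_0(v-M)\big)^2-\big(M-h_0(v+M)\big)^2+4a^2kM .$$
This function is continuous with at most linear growth. By (3) and dominated convergence, $M^{-2}\mathbb Eq(G)$ has a negative limit as $M\to\infty$. Fix a large $M$ with $\mathbb Eq(G)<0$. Lemma 3 gives $\psi$ and $\delta>0$ such that
$$\mathbb E[q(V)-2\mathcal T\psi(V)]\le-\delta\qquad\text{whenever }\mathbb E(V-k)^2\le2k .\tag{5}$$

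For small $p>0$, choose $M_p$ with $\mathbb P(M\le X\le M_p)=p$. Our code sends $Z=-M$ on this event and $Z=X$ elsewhere, and decodes with $h=h_0+p\psi$. It satisfies $\mathbb E(Z-1)^2\le P:=1+4Mp$.

By (4), with $\psi_0$ and $\psi$ evaluated at $X+v$,
$$\mathbb E\big(X-h(X+v)\big)^2\le\phi_0(v)-2p\,\mathcal T\psi(v)+2\mathbb E[\psi_0\cdot(p\psi-X)]+O(p^2).$$
The last integrand is at most $p\|\psi_0\psi\|_\infty$, and it is positive only if $X<p\|\psi\|_\infty$. Its expectation is therefore at most $O(p^2)$, uniformly in $v$.

Since $M_p-M=O(p)$, replacing the input $X$ by $Z$ adds $p\,(q(v)-4a^2kM)+O(p^2)(1+|v|)$. By (5), uniformly over $\mathbb E(V-k)^2\le kP$,
$$\mathbb E\phi(V)\le(1-a)^2+a^2kP-4a^2kMp-\delta p+O(p^2)=\frac k{k+1}-\delta p+O(p^2).$$
Taking $p$ small completes the proof. ∎

**Theorem 5.** *There is an absolute constant $k_0$ such that $D(k)=k/(k+1)$ for every real $k\ge k_0$.*

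The proof needs two lemmas. In both, $k$ is sufficiently large, and $C,\kappa>0$ are absolute constants whose values may change from line to line. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform over codes. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 4.**

*(a) For $j=0,1,2$, $\|f_k^{(j)}(G)/f_k(G)\|_8\le Ck^{-j/2}$. Also $\int (f_k')^2/f_k=1/(k-2)$. On $(0,0.6k]$, the functions $f_k$, $|f_k''|$ and $(f_k')^2/f_k$ are at most $e^{-\kappa k}$.*

*(b) Let $\Lambda_t=\frac{f_k(G)}{f_k(G+t)}\mathbf 1\{G+t\ge k/2\}$. If $x\ge0$ and $-3\sqrt k\le t\le x+3\sqrt k$, then $\|\Lambda_t\|_2\le Ce^x(1+x)^{-6}$.*

*Proof.* We have
$$\frac{f_k'(v)}{f_k(v)}=\frac{k-1-v}{v},\qquad \frac{f_k''(v)}{f_k(v)}=\frac{(k-1-v)^2-(k-1)}{v^2}.$$
Part (a) follows from Stirling's formula and the gamma moments, which give $\|G-k\|_q=O(\sqrt k)$ and $\|1/G\|_q=O(1/k)$ for fixed $q$.

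In (b), the bound is within a constant factor of an increasing function of $x$, so we may take $x=(t-3\sqrt k)_+$.

Suppose $t\le k/144$. Since $|f_k'/f_k|(y)\le4(|y-k|+1)/k$ for $y\ge k/4$,
$$\Lambda_t\le\exp\big(4|t|(|G-k|+|t|+1)/k\big).$$
For $0\le\theta\le\frac12$ we have $\mathbb Ee^{\theta|G-k|}\le2e^{k\theta^2}$. Hence $\|\Lambda_t\|_2\le Ce^{36t^2/k}\le Ce^{72x^2/k}\le Ce^{x/2}$.

Suppose $t>k/144$. Then
$$\Lambda_t\le e^t\Big(\frac Gt\Big)^6\Big(\frac G{G+k/144}\Big)^{k-7}.$$
Splitting at $G=2k$ shows that the last factor has $L^4$ norm at most $e^{-\kappa k}$. Thus $\|\Lambda_t\|_2\le Ce^{t-\kappa k}(k/t)^6$, and $t=x+3\sqrt k$ gives the claim. ∎

**Lemma 5.** *Let $X\sim\mathrm{Exp}(1)$. For large $k$, no code with $\mathbb EZ=\operatorname{Var}Z=1$ and $\operatorname{Cov}(X,Z)\ge0$ satisfies $\phi(v)<\phi_0(v)$ for all $v\in\mathbb R$.*

*Proof.* Suppose such a code exists. We show that it cannot gain on average against the noise $G$. Inputs far from $X$, such as those in Lemma 1, will be controlled by testing the code against shifts of $G_{k-1}$. Inputs near $X$ will be controlled by a Taylor expansion.

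*Step 1: Notation.* Write $\bar t=t-1$, $\Delta=Z-X$ and $\psi(y)=h(y)-ay$. Note that $\mathbb E\Delta^2\le2$. Define
$$\Psi(t)=\mathbb E\psi(t+G),\qquad R(t)=\mathbb E\psi^2(t+G),$$
$$K(x,t)=\mathbb E\big[(x-a(t+G))\psi(t+G)\big],\qquad Q(x,t)=2K(x,t)-R(t).$$
Direct computation gives $\mathbb E(X-a(Z+v))^2=\phi_0(v)+a\mathbb E\Delta^2$. Hence $\mathbb E\phi(G)<\mathbb E\phi_0(G)$ reads
$$\mathbb E\big[a\Delta^2-Q(X,Z)\big]<0 .\tag{6}$$

Let $\mathcal N=\{|\Delta|\le3\sqrt k\}$, and let $\mathcal F$ be its complement. Put
$$p=\mathbb P(\mathcal F),\qquad u=\mathbb E[\Delta^2;\mathcal N],\qquad \zeta=\mathbb E\big[(|\bar Z|-|\bar X|)^2;\mathcal F\big],$$
$$d=\min\{|\Delta|/\sqrt k,\,3\},\qquad \tau=\mathbb Ed^2=u/k+9p\le2/k .$$
Then $u+\zeta\le2$, and Hölder's inequality gives
$$\mathbb E[(1+X)^2;\mathcal F]\le C\tau^{7/8}.\tag{7}$$

*Step 2: Bounds on the decoder.* The hypothesis gives $\mathbb Eh^2(Z+v)\le C(1+a|v|)^2$. Integrating over $v\in[y-3,y+4]$ and using $\mathbb P(|Z|\le3)\ge\frac34$, we get
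$$\int_y^{y+1}(h^2+\psi^2)\le C(1+a|y|)^2\qquad(y\in\mathbb R).\tag{8}$$
This justifies the integrals above and the differentiations below.

Let $\ell(x,y)=\mathbb E(x-h(y+G_{k-1}))^2$. Apply (8) on unit intervals, together with $\sup_{[n,n+1]}|f|\le\int_n^{n+1}(|f|+|f'|)$ and Lemma 4(a). This gives
$$|\partial_y^j\ell(x,y)|\le Ck^{-j/2}(1+x+a|y|)^2,\qquad j=0,1 .$$
Use $j=1$ on $\mathcal N$, and use $j=0$ and $\ell\ge0$ on $\mathcal F$. For every $t$,
$$\ell(X,t+X)\le\ell(X,t+Z)+Cd\,(1+X+a|t|)^2 .$$

Now $\mathbb E\ell(X,t+Z)=\mathbb E\phi(t+G_{k-1})\le\mathbb E\phi_0(t+G_{k-1})$. Writing $G'=X+G_{k-1}$, we obtain
$$\mathbb E\big(X-h(t+G')\big)^2\le\mathbb E\big(X-a(t+G')\big)^2+C\sqrt\tau(1+a|t|)^2 .$$
The variable $G'$ has the law of $G$, and $\mathbb E[X\mid G']=G'/k$. Therefore
$$R(t)\le-2a\bar t\,\Psi(t)+\frac{2a}k\,\mathbb E[(G-k)\psi(t+G)]+C\sqrt\tau(1+a|t|)^2 .$$

Put $\eta(t)=\bar t+\Psi(t)/a$ and $s(t)=a^{-1}\sqrt{R(t)-\Psi(t)^2}$. By Cauchy–Schwarz,
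$$|\mathbb E[(G-k)\psi(t+G)]|\le a\sqrt k\,s(t).\tag{9}$$
Dividing the bound on $R(t)$ by $a^2$ and using $2s/\sqrt k\le s^2/2+1$, we conclude that
$$\eta(t)^2+\tfrac12s(t)^2\le\bar t^{\,2}+1+C\sqrt\tau\,(k+|t|)^2\qquad(t\in\mathbb R).\tag{10}$$

*Step 3: Far inputs.* Fix $x\ge0$ and $z$ with $|z-x|>3\sqrt k$. We claim that $H:=(z-x)^2-Q(x,z)/a$ satisfies
$$H\ge\tfrac34(|\bar z|-|\bar x|)^2+\kappa k-Ck\tau^{1/4}(1+x)^2 .\tag{11}$$

Write $\eta=\eta(z)$ and $s=s(z)$. Let $\mathcal E=1+C\sqrt\tau(k+|z|)^2$, with $C$ so large that the right side of (10) is at most $\bar t^{\,2}+\mathcal E$ at both $t=z$ and $t=z+\sqrt k$.

We have $x-a(z+G)=\bar x-a\bar z-a(G-k)$. By (9) and $a^2(2\sqrt k\,s-s^2)\le a$,
$$Q(x,z)\le2(\bar x-a\bar z)\Psi(z)-\Psi(z)^2+a.$$
Equivalently,
$$H\ge(\bar x-\eta)^2+(1-a)(\bar z^2-\eta^2)-1 .\tag{12}$$

Case I: $|\bar x|\le|\bar z|/20$. Here $|\bar z|>2\sqrt k$, and (10) gives $|\eta|\le1.1|\bar z|+Ck\tau^{1/4}$. By (12),
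$$H\ge(1-a)\bar z^2-2|\bar x||\eta|-1\ge0.85\,\bar z^2-Ck\tau^{1/4}|\bar x| ,$$
which implies (11).

Case II: $|\bar x|>|\bar z|/20$. Since $\bar x\ge-1$, we have $\bar x>\sqrt k/7$. It follows that
$$\mathcal E\le1+Ck\sqrt\tau(1+x)^2.\tag{13}$$
Put
$$z_*=\sqrt{\bar z^2+\mathcal E},\qquad \Sigma=z_*^2-\eta^2,\qquad \Theta=(\bar x-\eta)^2+\Sigma .$$
By (10), $\Sigma\ge s^2/2$. By (12), $H\ge(1-a)\Theta-2\mathcal E$. Since $\eta\le z_*$,
$$\Theta=\bar x^2-2\bar x\eta+z_*^2\ge(\bar x-z_*)^2\ge0.9(|\bar z|-\bar x)^2-9\mathcal E .\tag{14}$$

We next show that
$$\Theta\ge\kappa k-C\mathcal E .\tag{15}$$
If $\big||\bar z|-\bar x\big|\ge\sqrt k$, this follows from (14). Otherwise $|z-x|>3\sqrt k$ forces $\bar z<-\sqrt k$ and $\bar x>\sqrt k$. This is a reflected input, of the kind used in Theorem 4. If $\eta\le0$, then $\Theta\ge\bar x^2>k$. So let $\eta>0$, in which case $|\bar z|-\eta\le z_*-\eta\le\sqrt\Sigma$.

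The density $f_k$ increases on $(0,k/2)$, so Lemma 4(b) gives
$$\int \frac{f_k(y-\sqrt k)^2}{f_k(y)}\,dy\le1+\mathbb E\Lambda_{\sqrt k}\le C .$$
By Cauchy–Schwarz, $|\Psi(z+\sqrt k)-\Psi(z)|\le Cas$. Together with (10) at $z+\sqrt k$, this yields
$$\eta+\sqrt k-Cs\le\eta(z+\sqrt k)\le|\bar z|-\sqrt k+\sqrt{\mathcal E}.$$
Thus $2\sqrt k\le C\sqrt\Sigma+\sqrt{\mathcal E}$, which proves (15).

Averaging (14) and (15) with weights $0.9$ and $0.1$, and using (13), proves (11) in Case II.

Integrating (11) over $\mathcal F$ and using (7), we obtain
$$\mathbb E[a\Delta^2-Q(X,Z);\mathcal F]\ge\tfrac34a\zeta+\kappa p-o(\tau).\tag{16}$$

*Step 4: Near inputs.* Let $r^2=\mathbb E[R(Z);\mathcal N]$ and $b=\mathbb E[\bar X\Delta;\mathcal N]$. Since $G$ is matched, $\mathbb EK(X,X)=0$. Hence
$$\mathbb E[K(X,Z);\mathcal N]=\mathbb E[K(X,Z)-K(X,X);\mathcal N]-\mathbb E[K(X,X);\mathcal F].\tag{17}$$
Split $\psi=\psi_++\psi_-$, where $\psi_+=\psi\mathbf 1_{[k/2,\infty)}$, and split $K$ and $\Psi$ accordingly.

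Consider $\psi_+$ first. The event $\mathcal N\cap\{|\bar Z|\le10\}$ has probability above $0.98$, so some $z_0$ with $|\bar z_0|\le10$ has $R(z_0)\le r^2/0.98$. Using $|f_k'/f_k|\le4$ on $[k/4,\infty)$ and Lemma 4(a), we get
$$\int\psi_+^2f_k\le Cr^2,\qquad |\Psi_+'(z_0)|\le\frac r{\sqrt{0.98(k-2)}} .\tag{18}$$
For any weight $\omega$ and $j\le2$, the Cauchy–Schwarz and Hölder inequalities then give
$$\Big|\int\omega(y)\psi_+(y)f_k^{(j)}(y-t)\,dy\Big|\le Crk^{-j/2}\,\|\omega(t+G)\|_8\,\|\Lambda_t\|_2^{1/2}.$$

Write $K_+(x,t)=\bar x\Psi_+(t)+N(t)$, where $N(t)=\mathbb E[(1-a(t+G))\psi_+(t+G)]$. Let $W(x)=e^{x/2}/(1+x)$, so that $\mathbb EW(X)^2=1$. For $-3\sqrt k\le t\le x+3\sqrt k$, we have $\|1-a(t+G)\|_8\le C(1+x)/\sqrt k$. For such $t$, Lemma 4(b) gives
$$|\Psi_+^{(j)}(t)|\le Crk^{-j/2}\frac{W(x)}{(1+x)^2},\qquad |N^{(j)}(t)|\le Crk^{-(j+1)/2}W(x).$$

On $\mathcal N$, the points $X$, $Z$ and $z_0$ lie in this range with $x=X$. Every $t$ between $X$ and $Z$ has $|t-z_0|\le X+|\Delta|+11$. The bounds on $\Psi_+''$ and $N'$ therefore give
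$$\big|K_+(X,Z)-K_+(X,X)-\bar X\Delta\,\Psi_+'(z_0)\big|\le Cr\,W(X)\,d\,(k^{-1/2}+d).$$
On $\mathcal F$, where $d=3$, the same right side bounds $|K_+(X,X)|$. The expectation of this right side is at most
$$Cr\sqrt\tau\,\big\|W(X)(k^{-1/2}+d)\big\|_2=o(r\sqrt\tau),$$
because $\mathbb E[W^2d^2]\le2L^2/k+9\mathbb E[W^2;W>L]$ for every $L>0$.

Now consider $\psi_-$. Let $x\ge0$ and $|t-x|\le3\sqrt k$. In the integral
$$K_-(x,t)=\int_{y<k/2}(x-ay)\psi(y)f_k(y-t)\,dy,$$
the integrand vanishes unless $y\ge-3\sqrt k$, $x\le k$ and $y-t\le0.6k$. By (8), Lemma 4(a) and Cauchy–Schwarz,
$$|K_-|+|\partial_t^2K_-|\le e^{-\kappa k},\qquad |\partial_tK_-(x,t)|\le e^{-\kappa k}\sqrt{R(t)} .$$
Expanding in $t$ around $Z$, we find that the contribution of $K_-$ to (17) is at most
$$e^{-\kappa k}\Big(\mathbb E\big[|\Delta|\sqrt{R(Z)}+\Delta^2;\mathcal N\big]+p\Big)=o(r^2+\tau).$$

Thus (17) is at most $b\,\Psi_+'(z_0)+o(r^2+\tau)$. Using (18) and maximizing over $r$,
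$$\mathbb E[Q(X,Z);\mathcal N]\le\frac{2|b|r}{\sqrt{0.98(k-2)}}-(1-o(1))r^2+o(\tau)\le1.05\,ab^2+o(\tau).\tag{19}$$

*Step 5: Conclusion.* Since $2\bar X\Delta=\bar Z^2-\bar X^2-\Delta^2$ and $\mathbb E\bar Z^2=\mathbb E\bar X^2$,
$$-2b=u+\mathbb E[\bar Z^2-\bar X^2;\mathcal F].$$
Also $|\bar Z^2-\bar X^2|\le1.05(|\bar Z|-|\bar X|)^2+20\bar X^2$. By (7), $2|b|\le1.05(u+\zeta)+C\tau^{7/8}$. Since $u+\zeta\le2$, it follows that
$$b^2\le0.6(u+\zeta)+o(\tau).$$
Combining this with (16) and (19),
$$\mathbb E[a\Delta^2-Q(X,Z)]\ge0.37\,au+0.12\,a\zeta+\kappa p-o(\tau).$$
The explicit terms sum to at least a constant multiple of $\tau=u/k+9p$. The right side is therefore nonnegative for large $k$, which contradicts (6). ∎

*Proof of Theorem 5.* Use the constraints $\mathbb EZ^2\le1$ and $\mathbb EV^2\le k$, and suppose some code has worst-case distortion below $k/(k+1)$. Then $Z$ is not constant. Centering $Z$, scaling it up and changing its sign, with the corresponding changes in $h$, do not increase the worst-case distortion. So assume $\operatorname{Var}Z=1$ and $\operatorname{Cov}(X,Z)\ge0$.

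By Lemma 2, $\phi(v)\le A+Bv^2$ with $A+Bk<k/(k+1)$. Increasing $B$ slightly, we may assume $0<B<1/k$. Since $(1-\sqrt B)^2+Bk\ge k/(k+1)$, we have $A<(1-\sqrt B)^2$.

Put $k'=B^{-1/2}-1>\sqrt k-1$. After shifting $Z$ and the argument of $h$, we have $\mathbb EZ=1$ and
$$\phi(v)<\Big(1-\frac1{k'+1}\Big)^2+\frac{(v-k')^2}{(k'+1)^2}\qquad\text{for all }v .$$
For large $k$, this contradicts Lemma 5 with parameter $k'$. ∎

We now return to the scheduling problem.

**Theorem 6.** *In the problem of Section II-D, the unique best threshold is $\beta^*=\sqrt{c+\lambda^{-2}D(k)}$. Moreover:*

1. *If $k$ is a positive integer or $k\ge k_0$, the policy (1) is minimax for all $T,c,\lambda,P_T$.*
2. *If $0<k<1$, it is never minimax, and $\beta^*<\sqrt{c+m}$.*
3. *For every $k\ge1$, $0.971\,m\le\lambda^{-2}D(k)\le m$.*

*Proof.* By Theorem 2,
$$J^*(\beta)\ge T\,\mathbb E\min\{X_1^2,\ c+\lambda^{-2}D(k)\},$$
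with equality exactly at $\beta^*$. The worst-case cost of (1) is $T\,\mathbb E\min\{X_1^2,c+m\}$. Hence (1) is minimax if and only if $D(k)=k/(k+1)$, and parts 1 and 2 follow from Theorems 3–5.

For part 3, write $k=n+s$ with $n\ge1$ and $0\le s<1$. By (2), the relative gap is at most
$$\frac{s(1-s)}{6(1+s)}\le\frac{3-2\sqrt2}6<0.029 .\qquad∎$$

*Remark 1.* Part 1 needs the adversary to hear the sign. Suppose instead that the noise must be independent of the source sequence. When $S_t=-1$, let the encoder negate its input to the channel and the decoder negate the output. The two branches then face the noises $V_t$ and $-V_t$. Since $G-k$ is not symmetric, no law is matched on both. The proof of Lemma 3, with $q=0$ and one perturbation $\psi$ for each branch, then gives a decoder that strictly improves on (1) for every $k>0$.

## V. Conclusions

We examined the worst-case optimality of the code of [1] under symmetric threshold scheduling, without shared randomness, against an adversary who hears the side channel and the past outputs. The code is not a best response to gamma noise for any $k$. It is nevertheless minimax for every integer $k$ and every sufficiently large real $k$, and it is not minimax for any $k<1$. We have not decided the non-integer values in $(1,k_0)$, and we conjecture that the code is minimax exactly when $k\ge1$. General scheduling policies and codes with a shared secret are further directions.

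## References

[1] X. Gao, E. Akyol, and T. Başar, "Optimal sensor scheduling and remote estimation over an additive noise channel," arXiv:1510.00064, 2015.

[2] O. C. Imer and T. Başar, "Optimal estimation with limited measurements," *Int. J. Systems, Control and Communications*, vol. 2, 2010.

[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[4] X. Gao, E. Akyol, and T. Başar, "Optimal communication scheduling and remote estimation over an additive noise channel," *Automatica*, vol. 88, 2018; arXiv:1610.05471.

[5] X. Gao, E. Akyol, and T. Başar, "Communication scheduling and remote estimation with adversarial intervention," *IEEE/CAA J. Automatica Sinica*, vol. 6, no. 1, pp. 32–44, 2019.

[6] T. Başar and Y.-W. Wu, "A complete characterization of minimax and maximin encoder-decoder policies for communication channels with incomplete statistical description," *IEEE Trans. Information Theory*, vol. 31, no. 4, pp. 482–489, 1985.

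[7] E. Akyol, K. Rose, and T. Başar, "Optimal zero-delay jamming over an additive noise channel," *IEEE Trans. Information Theory*, vol. 61, no. 8, 2015; see also arXiv:1303.3049.

[8] E. Akyol, K. Viswanatha, K. Rose, and T. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Information Theory*, vol. 60, no. 12, 2014; arXiv:1302.3660.

[9] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Information Theory*, vol. 58, no. 6, pp. 3497–3508, 2012.

[10] P. A. Ernst, A. M. Kagan, and L. C. G. Rogers, "The least favorable noise," *Electronic Communications in Probability*, vol. 27, 2022.

[11] A. S. Vora and A. A. Kulkarni, "Minimax theorems for finite blocklength lossy joint source-channel coding over an AVC," arXiv:1907.05324, 2019.

[12] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Information Theory*, vol. 37, no. 1, 1991.

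[13] F. Hosseinigoki and O. Kosut, "List-decoding capacity of the Gaussian arbitrarily-varying channel," *Entropy*, vol. 21, 2019.

[14] K. Fan, "Minimax theorems," *Proc. National Academy of Sciences*, vol. 39, pp. 42–47, 1953.

[15] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
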